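# A universal rate of convergence in missing data and biased sampling models with independent latent variables

Claude

*Autonomous unpublished manuscript*

Two independent variables with unknown distributions $F$ and $G$ are observed through a known mechanism, which may censor them and bias the sample. Let $F$ and $G$ range over convex subsets of Kullback–Leibler balls, with selection probability bounded below. We show that, whatever the mechanism, a bounded linear parameter of $F$ with Hellinger modulus $\omega$ can be estimated with accuracy of order $\omega(O(n^{-1/4}))$. For densities between fixed positive bounds, a uniformly finite information bound therefore guarantees the rate $n^{-1/4}$. The exponent $1/4$ cannot be improved, even under ignorable censoring for which knowledge of $G$ would give the rate $n^{-1/2}$. For such densities and ignorable censoring, the information bound is attained at every point as soon as one of the two score operators is bounded below. No smoothness of the densities is assumed. The estimators come from the minimax theorem and are not explicit.

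*Keywords:* Asymptotic efficiency; coarsening at random; information bound; minimax rate; modulus of continuity

## 1. Introduction

Let $X$ and $C$ be independent, with unknown distributions $F$ and $G$. Given $(X,C)=(x,c)$, the pair is selected and produces an observation in the set $E$ with known probability $K(x,c,E)$. All spaces are standard Borel. The data $Y_1,\dots,Y_n$ are independent draws from

$$P_{F,G}=\frac1{\alpha(F,G)}\iint K(x,c,\cdot)\,\mathrm dF(x)\,\mathrm dG(c),\tag{1}$$

where $\alpha(F,G)\le1$ is the probability of selection. If $K$ is a probability kernel, we say that there is no selection. Independent censoring, random truncation and deconvolution are all of the form (1). The aim is to estimate $\Psi(F)=\int\psi\,\mathrm dF$.

Van der Laan (1995) found an exact identity for such models. It reduces the efficiency of the nonparametric maximum likelihood estimator (NPMLE) to a score equation, a Donsker condition and a consistency condition, which must be checked model by model. This leaves a more basic question. What does a finite information bound guarantee in (1), if any estimator may be used and nothing is assumed about $K$?

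If $G$ is known and there is no selection, the model is convex, and the Hellinger modulus of continuity at $n^{-1/2}$ gives the minimax rate (Donoho and Liu 1991; Polyanskiy and Wu 2019). Cai and Low (2004) treat finite unions of convex sets in the Gaussian model. Without convexity, a finite information bound need not yield any polynomial rate (Ritov and Bickel 1990). Robins and Ritov (1997) showed that information calculations also fail when missingness depends on covariates in an unknown way. Positive results for unknown $G$ rely on the structure of a particular model, or on smoothness or variation conditions; see, for example, van der Laan (1996), Robins *et al.* (2008) and Ertefaie *et al.* (2026). We know of no earlier rate that holds for all kernels.

In this paper we determine the exponent of such a rate. Let $F$ and $G$ range over convex subsets of Kullback–Leibler balls of radii $D_1$ and $D_2$, with $\alpha$ bounded below. Then the convex theory remains valid with $(D_1D_2/n)^{1/4}$ in place of $n^{-1/2}$ (Theorem 1 and Corollary 1), and the bound of Theorem 1 is sharp in $D_1$, $D_2$ and $n$. For densities between fixed positive bounds, van der Laan's identity converts a uniformly finite information bound into the rate $n^{-1/4}$ (Corollary 2).

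The exponent remains sharp when the likelihood factorizes, although in that case the information bound does not depend on whether $G$ is known (Theorem 2). In such models a loss is possible only if both $F$ and $G$ are ill posed. This follows from Theorem 3, which attains the bound under a continuity condition when one distribution is well posed. The other need not even be identifiable.

We first fix notation and put the identity in the form we need. We then prove the universal rate, give the counterexample, and finish with efficient estimation. The upper bounds assert that estimators exist; they are not statements about the NPMLE.

## 2. The identity

Fix known reference distributions $\mu,\nu$ with $\alpha(\mu,\nu)>0$, and put $\lambda=P_{\mu,\nu}$. Norms and inner products are those of $L^2(\mu)$, $L^2(\nu)$, $L^2(\lambda)$ and their tensor products. We write $L_0^2$ for the functions of mean zero, $\mathrm T$ for the adjoint, and $P\phi=\int\phi\,\mathrm dP$.

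For an integer $b\ge2$, let $\Theta_b$ be the set of pairs $\theta=(f,g)$ of probability densities with respect to $\mu$ and $\nu$ that take values in $[1/b,b]$. Give it the $L^2$ metric, and put $\Theta=\bigcup_b\Theta_b$. Constants implied by $\lesssim$ may depend on the model, on $\Psi$ and on $b$.

For $q\in L^2(\mu\otimes\nu)$, let $Kq=\mathrm E\{q(X,C)\mid Y\}$, computed for a selected pair under $(\mu,\nu)$. This is an operator into $L^2(\lambda)$ with $1\le\|K\|\le\alpha(\mu,\nu)^{-1/2}$. Write $K(f,g)=K(f\otimes g)$. The $\lambda$-density of $P_\theta$ is

$$p_\theta=K(f,g)/a(f,g),\qquad a(f,g)=\int K(f,g)\,\mathrm d\lambda .$$

On $\Theta_b$ we have $b^{-2}\le a\le b^2$ and $b^{-4}\le p_\theta\le b^4$.

The score of the line $(f+\epsilon h,g+\epsilon u)$ is $\{K(h,g)+K(f,u)\}/K(f,g)$ minus its mean. Hence, for $\psi\in L^2(\mu)$, a function $\ell\in L^2(\lambda)$ is a mean-zero gradient of $\Psi$ at $\theta$ if and only if

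$$\langle\ell,K(f,u)\rangle=0,\qquad \langle\ell,K(h,g)\rangle=a(f,g)\langle\psi,h\rangle\qquad\text{for all }u\in L^2(\nu),\ h\in L^2_0(\mu).\tag{2}$$

The information bound is finite if and only if (2) has a solution. The *efficient influence function* $\ell^*(\theta,\Psi)$ is then the only solution in the closed span of the scores, and the bound is its variance (van der Vaart 1991; Bickel *et al.* 1993). With $P_n$ the empirical distribution, $T_n$ is *efficient* at $\theta$ if

$$T_n-\Psi=P_n\ell^*(\theta,\Psi)+o_{P_\theta}(n^{-1/2}).\tag{3}$$

Apply (2) at the mixed point $(f_1,g)$, with $h=f-f_1$ and with $u=g$ and $u=g_1$. This gives

$$\Psi(F)-\Psi(F_1)=\frac{a(f,g)}{a(f_1,g)}\,(P_{f,g}-P_{f_1,g_1})\,\ell^*(f_1,g,\Psi).\tag{4}$$

This is identity (11) of van der Laan (1995), with $P_{f_1,g_1}$ in place of $P_n$. No separate score equation is needed, because (1) has the same structure in $G$ as in $F$; compare the double robustness argument of Robins *et al.* (2000).

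Call $\Psi$ *stable* if $\ell^*(\theta,\Psi)$ exists on $\Theta$, is bounded and continuous as a map from each $\Theta_b$ to $L^2(\lambda)$, and depends on $\theta$ only through $P_\theta$. The last requirement is necessary for (3) to hold everywhere. Linear parameters of $G$ are treated symmetrically.

Call the model *ignorable* if there is no selection and $K(f,g)=(Af)(Bg)$ for all bounded $f,g$, where $Af=K(f,1)$ and $Bg=K(1,g)$. This is the factorization of the likelihood under coarsening at random.

**Lemma 1.** *In an ignorable model,*

$$\|Af_1-Af\|\le b^3\|p_{f_1,g_1}-p_{f,g}\|\quad\text{on }\Theta_b,\tag{5}$$

*and the following are equivalent: $\Psi$ has a finite information bound at some point of $\Theta$; $\psi$ is in the range of $A^{\mathrm T}$; $\Psi$ is stable. The bound is then the same as when $G$ is known.*

*Proof.* Let $U$ be the closure of the range of $A$, and $\Pi$ the projection onto $U$. Factorization gives

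$$\int z\,Bu\,\mathrm d\lambda=\int z\,\mathrm d\lambda\int u\,\mathrm d\nu,\qquad z\in U.\tag{6}$$

Put $z=Af_1-Af$. Then $p_{f_1,g_1}-p_{f,g}=z\,Bg+Af_1\,B(g_1-g)$. By (6), the inner product of this function with $z/Af_1$ is $\int z^2Bg/Af_1\,\mathrm d\lambda\ge b^{-2}\|z\|^2$. This proves (5).

If $\ell$ solves (2), then $A^{\mathrm T}(\ell\,Bg)-\psi$ is constant. Since $A^{\mathrm T}1=1$, the function $\psi$ is in the range of $A^{\mathrm T}$.

Now let $\psi=A^{\mathrm T}\phi$. The operator $z\mapsto\Pi(z\,Bg/Af)$ on $U$ is self-adjoint, has spectrum in $[b^{-2},b^2]$, and is strongly continuous in $\theta\in\Theta_b$. So the solution $z\in U$ of $\Pi(z\,Bg/Af)=\Pi\phi$ is bounded and continuous in $\theta$. Pairing this equation with $Af$ gives $\int z\,\mathrm d\lambda=\Psi(F)$. By (6), $\ell=z/Af-\Psi(F)$ then solves (2).

This $\ell$ is a limit of scores $Ah/Af$ for $F$ alone. It is therefore the efficient influence function whether or not $G$ is known. By (5), it depends only on $P_\theta$. □

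We shall twice use the following form of the minimax theorem (Fan 1953). Let $r_\theta$ be a family of convex, lower semicontinuous real functions on a compact convex set. If for every finitely supported prior $\pi$ there is a $T$ with $\int r_\theta(T)\,\mathrm d\pi\le0$, then there is a $T$ with $r_\theta(T)\le0$ for all $\theta$.

## 3. A universal rate

Let $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. For two sets of distributions, $H$ denotes the infimum over pairs. Let $D(\cdot\|\cdot)$ be Kullback–Leibler divergence, so that $H^2\le D$, and let $\mathcal I$ be mutual information.

**Theorem 1.** *For $z=1,\dots,M$, let $\mathcal F_z$ and $\mathcal G_z$ be nonempty convex sets of distributions, and put $\mathcal P_z=\{P_{F,G}:F\in\mathcal F_z,\ G\in\mathcal G_z\}$. Suppose that, for positive constants $D_1,D_2,\alpha_0$,*

$$D(F\|\mu)\le D_1,\qquad D(G\|\nu)\le D_2,\qquad\alpha(F,G)\ge\alpha_0\tag{7}$$

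*on each $\mathcal F_z\times\mathcal G_z$. Then for every $n$ there is a randomized rule $\hat z=\hat z(Y_1,\dots,Y_n)$ such that*

$$\max_z\sup_{P\in\mathcal P_z}\mathrm E_PH^2(\mathcal P_{\hat z},\mathcal P_z)\le\epsilon_n^2\equiv\frac{40}{\alpha_0^2}\sqrt{\frac{D_1D_2}{n}}+\frac{8\log M}{n}.\tag{8}$$

The difficulty is that a mixture of products $F\otimes G$ is not a product, so a Bayesian predictive distribution leaves the model. Conditioning on about $k$ fictitious direct observations of $C$ brings it back to within squared distance of order $D_1/k$. This is the pinning, or correlation rounding, device of Montanari (2008), Barak *et al.* (2011) and Raghavendra and Tan (2012).

The fictitious observations carry at most $kD_2$ units of information. By the chain rule, used as in Yang and Barron (1999), they move a typical one of the $n$ predictive distributions by only $kD_2/n$. The proof balances these two effects.

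*Proof.* All the distributions are dominated by $\lambda$. The randomized rules form a convex weak\* compact subset of $L^\infty(\lambda^n)^M$, on which each risk is linear and continuous. It is therefore enough to bound the Bayes risk for a finitely supported prior $\pi$ on triples $\vartheta=(Z,F,G)$ with $F\in\mathcal F_Z$ and $G\in\mathcal G_Z$.

Given $\vartheta$, draw independently $Y_1,\dots,Y_n$ from $P_{F,G}$, $C_1,\dots,C_k$ from $G$, and $X_0$ from $F$. Write $Y^i=(Y_1,\dots,Y_i)$ and $C^j=(C_1,\dots,C_j)$. For $0\le i<n$ and $0\le j<k$, let $Q_i$ be the law of $Y_{i+1}$ given $Y^i$, and $Q_{ij}$ its law given $(Y^i,Z,C^j)$. The chain rule and data processing give

$$\sum_{i<n}\mathrm E\,D(Q_{ij}\|Q_i)=\mathcal I(Z,C^j;Y^n)\le\mathcal I(Z,C^j;\vartheta)\le\log M+jD_2.\tag{9}$$

The last step uses $\mathcal I(C^j;\vartheta)\le\mathrm E\,D(G^j\|\nu^j)$.

Let a tilde refer to the same construction under the prior $\tilde\pi\propto\pi/\alpha$. Note that $\pi\le\tilde\pi/\alpha_0$. Put

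$$R_{ij}=\tilde{\mathrm E}(F\otimes G\mid Y^i,Z,C^j),$$

and let $F_{ij}$ and $G_{ij}$ be its marginals. By convexity, $P_{ij}=P_{F_{ij},G_{ij}}$ belongs to $\mathcal P_Z$. Since $R_{ij}$ is the conditional law of $(X_0,C_{j+1})$, a second use of the chain rule gives

$$\sum_{j<k}\tilde{\mathrm E}\,D(R_{ij}\|F_{ij}\otimes G_{ij})=\tilde{\mathcal I}(X_0;C^k\mid Y^i,Z)\le\tilde{\mathcal I}(X_0;\vartheta)\le D_1.\tag{10}$$

By the choice of $\tilde\pi$, the measure $Q_{ij}$ is the normalized image of $R_{ij}$ under the kernel $K$. Likewise $P_{ij}$ is the normalized image of $F_{ij}\otimes G_{ij}$, and the normalizing mass is at least $\alpha_0$. A sub-probability kernel does not increase $H$. Apply the inequality $\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|y\|$ to the root densities to obtain

$$H^2(Q_{ij},P_{ij})\le4\alpha_0^{-1}D(R_{ij}\|F_{ij}\otimes G_{ij}).$$

Now average over $i$ and $j$, using (9), (10) and $\pi\le\tilde\pi/\alpha_0$. There is a pair $(i,j)$ with

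$$\mathrm EH^2(Q_i,P_{ij})\le\frac{2\{\log M+(k-1)D_2\}}n+\frac{8D_1}{\alpha_0^2k}.$$

For $k=\lceil(nD_1/D_2)^{1/2}\rceil$, the right side is at most $\epsilon_n^2/4$.

Finally, draw $(\hat z,P')$ from the conditional law of $(Z,P_{ij})$ given $Y^i$. This is a randomized rule based on the data. We have $P'\in\mathcal P_{\hat z}$, and $(Q_i,P')$ has the same law as $(Q_i,P_{ij})$. Hence

$$\mathrm EH^2(\mathcal P_{\hat z},\mathcal P_Z)\le\mathrm EH^2(P',P_{ij})\le4\,\mathrm EH^2(Q_i,P_{ij})\le\epsilon_n^2.\qquad\square$$

*Remark.* The theorem holds for $d$ independent latent variables, with $D_1+\dots+D_d$ in place of $\sqrt{D_1D_2}$. Condition on copies $V_1,\dots,V_j$ of the whole latent vector, and let $V_0$ be a further copy. The expected divergence of $R_{ij}$ from the product of its marginals is at most $\sum_l\tilde{\mathcal I}(V_0^{(l)};V_{j+1}\mid Y^i,Z,V^j)$. Thus (9) and (10) both hold with $\sum_lD_l$, and we take $k=\lceil\sqrt n\rceil$.

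For a parameter $\Psi$ with values in a normed space, define the modulus on $\mathcal F\times\mathcal G$ by

$$\omega(\epsilon)=\sup\{\|\Psi(F_1)-\Psi(F)\|:H(P_{F_1,G_1},P_{F,G})\le\epsilon\}.$$

**Corollary 1.** *Let $\mathcal F$ and $\mathcal G$ be convex and satisfy (7). Let $\Psi$ be linear, with $\Psi(\mathcal F)$ covered by $M$ balls of radius $\delta$. Then there is an estimator $T_n$ such that, on $\mathcal F\times\mathcal G$ and for all $t>0$,*

$$P_{F,G}\{\|T_n-\Psi(F)\|>\omega(t\epsilon_n)+3\delta\}\le t^{-2}.$$

*Proof.* Let the $\mathcal F_z$ be the nonempty inverse images of the balls, let $\mathcal G_z=\mathcal G$, and let $T_n$ be the centre of ball $\hat z$. If $F\in\mathcal F_z$ and $H(\mathcal P_{\hat z},\mathcal P_z)<\epsilon$, then

$$\|T_n-\Psi(F)\|\le\omega(\epsilon)+3\delta.\tag{11}$$

Apply Markov's inequality to (8). □

For a bounded, nonconstant real parameter take $M=n$, so that $\delta=O(1/n)$. Mixing $F$ with a small multiple of $F_1$ shows that $\omega(\epsilon)\gtrsim\epsilon^2$ for $\epsilon\le1$, so $\delta$ is negligible. The minimax accuracy therefore lies between the two-point bound, which is the modulus at a multiple of $n^{-1/2}$, and the modulus at a multiple of $n^{-1/4}$, up to constant factors.

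In an ignorable model on $\Theta_b$, inequality (5) shows that knowing $G$ changes the argument of $\omega$ only by a constant factor. There, not knowing $G$ costs at most a squaring of the sample size.

**Corollary 2.** *For any kernel $K$, if the information bound for $\Psi$ is bounded on $\Theta_b$, then there are estimators with*

$$\sup_{\theta\in\Theta_b}\{\mathrm E_\theta(T_n-\Psi)^2\}^{1/2}\lesssim n^{-1/4}.$$

*Proof.* On $\Theta_b$ we have $\|p_\theta-p_{\theta_1}\|\le2b^2H(P_\theta,P_{\theta_1})$, so identity (4) gives $\omega(\epsilon)\lesssim\epsilon$. Condition (7) holds with $D_1=D_2=\log b$ and $\alpha_0=b^{-2}\alpha(\mu,\nu)$. Take $M=n$ in (11) and apply (8). □

**Example** (*Sharpness of Theorem 1*)

Let $d_1,d_2$ be positive integers and $n\ge d_1d_2$. We construct a model without selection, with $M=2$, $D_1=d_1\log3$ and $D_2=d_2\log2$. In it, the left side of (8) is at least a universal multiple of $(D_1D_2/n)^{1/2}$ for every rule. In particular, neither bound on the divergences can be dropped.

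Put $N=\lceil100(n/d_1d_2)^{1/2}\rceil$ and $Q=d_1d_2N\ge100$. We use a binary linear code $\mathcal C$ of length $Q$ and a word $w$ with two properties:

- any set of at most $Q/100$ coordinates of a uniform codeword is uniformly distributed;
- every codeword differs from $w$ in at least $Q/4$ places.

For the first, take a random generator matrix with $\lfloor Q/10\rfloor$ rows. The probability that some nonempty set of at most $Q/100$ columns sums to zero is at most $2^{0.081Q-\lfloor Q/10\rfloor}<1$. For the second, the balls of radius $Q/4$ about the codewords contain at most $2^{0.1Q+0.82Q}<2^Q$ words. Such codes are a standard source of lower bounds in property testing (Ben-Sasson *et al.* 2005).

Index the positions by $(u,v,j)$ with $u\le d_1$, $v\le d_2$ and $j\le N$. For a word $s$, let $F_s$ be the law of $X=(v,j,(s_{uvj})_u)$ with $(v,j)$ uniform. Let $G_s$ be the law of $C=(u,j',(s_{uvj'})_v)$ with $(u,j')$ uniform. Define $F_\varnothing$ like $F_s$, but with every entry blank. With $\mu$ and $\nu$ uniform, (7) holds with the stated radii.

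If $j\ne j'$, the observation is a fixed symbol. If $j=j'$, which we call a match, we observe the position $(u,v,j)$, the entry $\tau$ of $C$ at this position, and the indicator $\zeta$ that the entry of $X$ there equals $1-\tau$. The two hypotheses are

$$\mathcal F_1=\{F_\varnothing\},\qquad\mathcal G_1=\operatorname{conv}\{G_s:s\in\mathcal C\},$$

$$\mathcal F_2=\operatorname{conv}\{F_s:s\in w+\mathcal C\},\qquad\mathcal G_2=\operatorname{conv}\{G_s:s\in w+\mathcal C\}.$$

For $F=\sum_s\pi_sF_s\in\mathcal F_2$, consider $\sum_s\pi_s1\{s_{uvj}\ne\tau\}-\zeta$, which lies in $[-1,1]$. Given a match, its mean is zero under every $P_{F,G}$, and at least $1/4$ under every member of $\mathcal P_1$. The conditional laws are therefore at Hellinger distance at least $1/8$. A match has probability $1/N$, so $H^2(\mathcal P_1,\mathcal P_2)\ge1/(64N)$.

Now compare $(F_\varnothing,G_s)$ for $s$ uniform on $\mathcal C$ with $(F_s,G_s)$ for $s$ uniform on $w+\mathcal C$. Under both, $\zeta=0$. The two mixtures agree on samples with at most $Q/100$ matches, and the other samples have probability at most $100n/(NQ)<1/2$. So every rule errs with probability at least $1/4$ at some point. Its maximal risk is at least $1/(256N)$, which is of order $(D_1D_2/n)^{1/2}$.

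## 4. Finite information without a root-$n$ rate

One might expect more than Corollary 2 when the likelihood factorizes and complete observations occur. The following fixed model shows that the exponent $1/4$ is still the right one.

**Example** (*Dyadic censoring model*)

Let $C\in[0,1)$, with $\nu$ equal to Lebesgue measure. Let $X=(I,S)$, where $I$ is a dyadic subinterval of $[0,1)$ of length $|I|=2^{-m}$ for some $m\ge1$, and $S\in\{0,1\}$. Put

$$\mu\{(I,S)\}=2^{-m-1}q_m,\qquad q_m=\frac1{m(m+1)}.$$

If $C\in I$, we observe $X$. Otherwise we observe the largest dyadic interval $J$ that contains $I$ and not $C$. With $J'$ the sibling of $J$,

$$P\{Y=(I,S)\}=F\{(I,S)\}\,G(I),\qquad P(Y=J)=F(I\subseteq J)\,G(J').\tag{12}$$

The model is thus ignorable. The parameter is $\Psi(F)=\mathrm E_F(S|I|^{1/2})$.

**Theorem 2.** *In the dyadic censoring model the following hold.*

*(a) $\Psi$ is stable, and its information bound is the same whether or not $G$ is known. If $G$ is known, there is an unbiased estimator with variance at most $b/n$ on $\Theta_b$.*

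*(b) If $G$ is unknown, then for some constant $\kappa$ and all large $n$,*

$$n^{-1/4}e^{-\kappa\sqrt{\log n}}\le\inf_{T_n}\sup_{\theta\in\Theta_2}\{\mathrm E_\theta(T_n-\Psi)^2\}^{1/2}\le\kappa n^{-1/4}.$$

*(c) For every sequence of estimators and every $\beta>1/4$, the set of $\theta$ at which $n^\beta(T_n-\Psi)$ is bounded in probability is meagre in the complete metric space $\Theta_2$.*

In particular no estimator, the NPMLE included, is efficient throughout this model, although the identity holds everywhere. The lower bound uses priors with matching moments, as in Lepski *et al.* (1999) and, for unknown treatment probabilities, Zeng *et al.* (2024).

*Proof.* Let $\phi(Y)=S|I|^{-1/2}$ for a complete observation, and $\phi(Y)=0$ otherwise. Then $\|\phi\|^2=1/2$ and $A^{\mathrm T}\phi=\psi$, so Lemma 1 applies. If $G$ is known, $\phi(Y)|I|/G(I)$ is unbiased and has second moment at most $b$. This proves (a). Corollary 2 gives the upper bound in (b).

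We prove the lower bound on an arbitrary nonempty open set $O\subset\Theta_2$. By mixing with $(1,1)$ and then averaging, we find $(f,g)\in O$ and $m_0$ such that:

- the values of $f$ and $g$ lie in a compact subinterval of $(1/2,2)$;
- $g$ is constant on each dyadic interval of length $2^{-m_0}$;
- $f$ equals a constant $\bar f$ on $\{|I|\le2^{-m_0}\}$.

Fix an integer $s\ge2$ so large that $O$ contains all pairs of densities whose ratios to $f$ and $g$ are within $1/s$ of one.

Let $r=\lceil(\log_2n)^{1/2}\rceil$, and choose $N=2^{m-1}$ with $2^r\sqrt n\le N<2^{r+1}\sqrt n$. For large $n$ we have $m>m_0$. Let $V_1,\dots,V_N$ be the dyadic intervals of length $1/N$, with halves $V_j^+$ and $V_j^-$. For $t\in[0,1/s]^N$ put

$$g_t=(1\pm t_j)g\ \text{ on }V_j^\pm,\qquad f_t(V_j^+,1)=\frac{\bar f}{1+t_j},\qquad f_t(V_j^+,0)=2\bar f-\frac{\bar f}{1+t_j},$$

and $f_t=f$ elsewhere. Then $(f_t,g_t)\in O$. Neither the law of $I$ nor $G_t(V_j)$ depends on $t$, and

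$$\Psi(F_t)=\text{constant}+\tfrac14\bar fq_m2^{-m/2}\cdot\frac1N\sum_j\frac1{1+t_j}.\tag{13}$$

Say that an observation falls in cell $j$ if the interval it reports is a proper subinterval of $V_j$. This is the event $\{I\subsetneq V_j,\ C\in V_j\}$, whose probability is at most $4/N^2$. By (12), an outcome outside all cells has a probability that does not depend on $t$. An outcome in cell $j$ has a probability that is an affine function of $t_j$ alone. For the outcomes $(V_j^+,S)$, this holds because the factor $1+t_j$ in $G_t(V_j^+)$ cancels the denominator in $f_t$.

Let $\sigma_0$ put mass $2^{1-r}\binom rl$ at $l/(sr)$ for even $l\in\{0,\dots,r\}$, and let $\sigma_1$ do the same for odd $l$. Their moments of order less than $r$ agree. The formula $\sum_l(-1)^l\binom rl(x+l)^{-1}=r!/\{x(x+1)\cdots(x+r)\}$, with $x=sr$, gives

$$\Delta\equiv\int\frac{\mathrm d(\sigma_0-\sigma_1)(t)}{1+t}=2^{1-r}\binom{(s+1)r}{r}^{-1}\ge2^{-(s+2)r}.$$

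Give $t$ the prior $\sigma_0^N$ or $\sigma_1^N$. Consider a sample with fewer than $r$ observations in every cell. Its probability is a polynomial of degree less than $r$ in each $t_j$, so it is the same under the two mixtures. Their total variation distance is therefore at most

$$N(4n/N^2)^r\le2^{3r+1}n^{-3/2}\to0.$$

Since $N\Delta^2\to\infty$, under each prior the average in (13) is within $\Delta/4$ of its mean with probability tending to one. An estimator with error less than $\bar fq_m2^{-m/2}\Delta/16$ would then identify the prior. Hence there is a constant $\kappa$, depending on $O$, such that

$$\inf_{T_n}\sup_{\theta\in O}P_\theta\bigl(|T_n-\Psi|\ge n^{-1/4}e^{-\kappa\sqrt{\log n}}\bigr)\ge\tfrac12-o(1).\tag{14}$$

After enlarging $\kappa$, this completes (b).

For (c), consider the sets

$$\{\theta\in\Theta_2:P_\theta(n^\beta|T_n-\Psi|>k)\le\tfrac14\text{ for all }n\},\qquad k=1,2,\dots.$$

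They are closed, because $\Psi$ is continuous and $P_\theta$ is continuous in total variation. They have empty interior by (14). Their union contains every point at which $n^\beta(T_n-\Psi)$ is bounded in probability. □

## 5. Efficient estimation

In the dyadic model, fine features of both $F$ and $G$ are hard to see. We now show that difficulty with only one of them does not prevent efficient estimation.

Call $F$ *well posed* if $\int\psi\,\mathrm dF$ is stable for every $\psi\in L^2(\mu)$. By (4), $P_\theta$ then determines $F$. The distribution $G$ may be ill posed or unidentified.

**Theorem 3.** *Suppose that $F$ is well posed. Let $\Psi$ be either*

*(a) $\int\psi\,\mathrm dF$ with $\psi\in L^2(\mu)$, or*

*(b) a stable parameter $\int\psi\,\mathrm dG$ with $\psi\in L^2(\nu)$, in a model without selection.*

*Then there is a sequence of estimators that is efficient at every $\theta\in\Theta$.*

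The proof averages sequential one-step estimators, as in Luedtke and van der Laan (2016). Step 1 shows that the identity yields an unbiased family that is linear in a Hilbert space image of $G$; this takes the place of a Donsker condition. Step 2 shows that posterior means of $F$ nearly solve the score equations for all $G$ at once; this takes the place of maximum likelihood. Step 3 removes the prior, and Step 4 localizes.

*Proof.* Write the parameter as $\Psi(f,g)$ in both cases. In Steps 1–3 we fix $b$ and a centre $\theta_*=(f_*,g_*)\in\Theta_b$; implied constants do not depend on the centre. For $\theta=(f,g)\in\Theta_b$, put

$$g^\circ=g/a(f,g),\qquad\gamma=g^\circ-g_*^\circ,$$

so that $p_\theta=K(f,g^\circ)$.

*Step 1: an unbiased family.* For a density $f_1$ with values in $[1/b,b]$, define

$$\ell=\frac{a(f_*,g_*)}{a(f_1,g_*)}\,\ell^*(f_1,g_*,\Psi).$$

For $\psi_1\in L^2(\mu)$, let $L^{\mathrm T}\psi_1$ be the same expression for the parameter $\int\psi_1\,\mathrm dF$. The map $L^{\mathrm T}$ is linear, vanishes on constants, and has a closed graph by (2). Its adjoint $L$ therefore maps $L^2(\lambda)$ boundedly into $L^2_0(\mu)$, and

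$$LK(f_1,u)=0,\qquad LK(h,g_*^\circ)=h\qquad\text{for }u\in L^2(\nu),\ h\in L_0^2(\mu).\tag{15}$$

By the uniform boundedness principle, there is $\Lambda\ge1$ with $\|L\|\,\|K\|\le\Lambda$ for all $f_1$ and $\theta_*$. Put $\eta=1/(4\Lambda)$. For $\|\gamma\|\le\eta$ define

$$N_\gamma q=K(Lq,\gamma),\qquad\phi(f_1,\gamma)=(\mathrm{Id}+N_\gamma^{\mathrm T})^{-1}\ell.$$

Let $q=K(f_1,g^\circ)+K(f-f_1,g_*^\circ)$. By (15), $Lq=f-f_1$, and hence $(\mathrm{Id}+N_\gamma)q=p_\theta$. Using (2), or its counterpart for $G$ in case (b), we obtain

$$P_\theta\,\phi(f_1,\gamma)=\langle\ell,q\rangle=\Psi(f,g)-\Psi(f_1,g_*).\tag{16}$$

Next let $J=(L^{\mathrm T}\otimes\mathrm{Id})K^{\mathrm T}$. It maps $L^2(\lambda)$ into $L^2(\lambda)\otimes L^2(\nu)$ with norm at most $\Lambda$, and $N_\gamma^{\mathrm T}\ell$ is the contraction of $J\ell$ with $\gamma$. Put $\ell_0=\ell$ and $\ell_{m+1}=(J\otimes\mathrm{Id})\ell_m$. With $\mathcal H=\bigoplus_{m\ge0}L^2(\nu)^{\otimes m}$, define

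$$\Phi(f_1)=\bigl((-2\eta)^m\ell_m\bigr)_{m\ge0}\in L^2(\lambda)\otimes\mathcal H,\qquad e(\gamma)=\bigl((2\eta)^{-m}\gamma^{\otimes m}\bigr)_{m\ge0}\in\mathcal H.$$

The $m$th terms have norms at most $2^{-m}\|\ell\|$ and $2^{-m}$, respectively. The Neumann series gives

$$\phi(f_1,\gamma)(y)=\langle\Phi(f_1)(y),e(\gamma)\rangle_{\mathcal H}.\tag{17}$$

By stability, $\ell$ is continuous and $J$ is strongly continuous in $(f_1,\theta_*)$. Hence each $\ell_m$ is continuous in $(f_1,\theta_*)$, and so is $\Phi$.

*Step 2: posterior means.* Take a finitely supported prior on $\{\theta\in\Theta_b:\|\gamma\|\le\eta\}$. Let $\mathrm E_i$ denote posterior expectation given $Y^i$, and put $f_i=\mathrm E_if$ and $\bar p_i=\mathrm E_ip_\theta$. For $m\ge1$ define

$$V_{im}=\mathrm E_i\{(f-f_i)\otimes\gamma^{\otimes m}\},\qquad W_{im}=\mathrm E_i\{(p_\theta-\bar p_i)\otimes\gamma^{\otimes m}\}.$$

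We claim that

$$\sum_{i\ge0}\mathrm E\|V_{i1}\|^2\le b^4/4.\tag{18}$$

By Bayes' formula, the martingale $\mathrm E_i\gamma^{\otimes m}$ has increments $W_{im}(Y_{i+1})/\bar p_i(Y_{i+1})$. It is bounded by $\eta^m$, and $\bar p_i\le b^4$. Therefore

$$\sum_i\mathrm E\|W_{im}\|^2\le b^4\eta^{2m}.\tag{19}$$

Take $L$ at the density $f_i$. By (15),

$$Lp_\theta=f-f_i+LK(f-f_i,\gamma),$$

and in particular $L\bar p_i=LKV_{i1}$. Tensor the displayed equation with $\gamma^{\otimes m}$ and apply $\mathrm E_i$. This gives

$$V_{im}=(L\otimes\mathrm{Id})W_{im}+(LKV_{i1})\otimes\mathrm E_i\gamma^{\otimes m}-(LK\otimes\mathrm{Id})V_{i,m+1},$$

and consequently

$$\Lambda^{m-1}\|V_{im}\|-\Lambda^m\|V_{i,m+1}\|\le\Lambda^m\|W_{im}\|+4^{-m}\|V_{i1}\|.$$

Sum over $m\ge1$. Since $\Lambda^m\|V_{i,m+1}\|\to0$, we get $\|V_{i1}\|\le\frac32\sum_m\Lambda^m\|W_{im}\|$. Minkowski's inequality and (19) now yield (18).

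*Step 3: a local estimator.* Let $\Theta_*\subset\Theta_b$ be a set on which $\|\gamma\|\le\eta$, and let $\Gamma$ be the corresponding set of values of $\gamma$. Fix an orthonormal basis $(\chi_j)$ of $L^2(\lambda)$, and let $\Pi_r$ project onto its first $r$ elements. Put

$$\rho=\frac1n+\inf_{r\ge1}\Bigl\{\sqrt r\,\sup_{\gamma\in\Gamma}\|\phi(f_*,\gamma)-\phi(f_*,0)\|+\|(\mathrm{Id}-\Pi_r)\Phi(f_*)\|\Bigr\}.\tag{20}$$

Among the densities with values in $[1/b,b]$, let $\mathcal B_k$ be the largest open ball about $f_*$ on which $\|\Phi(f)-\Phi(f_*)\|\le4^{-k}$. Call $k\ge1$ admissible if $4^{-k}\ge\rho$. We claim that there is an estimator $T$ with

$$\sqrt n\,\mathrm E_\theta\bigl|T-\Psi(\theta)-(P_n-P_\theta)\ell^*(\theta_*,\Psi)\bigr|\lesssim2^{-k}\tag{21}$$

whenever $\theta\in\Theta_*$, $k$ is admissible and $f\in\mathcal B_k$.

Take a finitely supported prior on these points $\theta$. Let $k(\theta)$ be the largest admissible $k$ with $f\in\mathcal B_k$. For each value $k$ of positive probability, let $\pi_k$ be the prior conditioned on $k(\theta)=k$. Its posterior means $f_i$ lie in $\mathcal B_k$. Using these means, define

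$$S_k(\gamma')=\frac1n\sum_{i<n}\{\Psi(f_i,g_*)+\phi(f_i,\gamma')(Y_{i+1})\},\qquad w_k=\sqrt n\sup_{\gamma'\in\Gamma}|S_k(\gamma')-S_k(0)|.$$

We have $\phi(f_*,0)=\ell^*(\theta_*,\Psi)$. By (17) and (20), $\|\phi(f_i,\gamma')-\phi(f_*,0)\|\lesssim4^{-k}$ for $\gamma'\in\Gamma\cup\{0\}$. For every $\theta\in\Theta_*$, whatever the value of $k(\theta)$, identity (16) shows that

$$\xi_k=\sqrt n\{S_k(\gamma)-\Psi(\theta)-(P_n-P_\theta)\ell^*(\theta_*,\Psi)\}$$

is a normalized sum of martingale differences under $P_\theta$. Hence $\mathrm E_\theta\xi_k^2\lesssim16^{-k}$.

We next show that $\mathrm Ew_k^2\lesssim16^{-k}$ under $\pi_k$. Put $\delta_i=\phi(f_i,\gamma')-\phi(f_i,0)$, and split $\sum_i\delta_i(Y_{i+1})$ into $\sum_i\langle\delta_i,\bar p_i\rangle$ and a martingale.

The function $\delta_i$ lies in the range of $N_{\gamma'}^{\mathrm T}$, so by (15) it is orthogonal to every $K(f_i,u)$. Since $\bar p_i=K(f_i,\mathrm E_ig^\circ)+KV_{i1}$, it follows that $|\langle\delta_i,\bar p_i\rangle|\lesssim4^{-k}\|V_{i1}\|$. By (18), the supremum over $\gamma'$ of the first part has second moment $\lesssim n16^{-k}$.

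For the martingale, choose $r$ such that the expression in braces in (20) is at most $\rho$, and write

$$\Phi(f_i)=\{\Phi(f_i)-\Pi_r\Phi(f_*)\}+\Pi_r\Phi(f_*).$$

The first term has norm at most $2\cdot4^{-k}$. It contributes an $\mathcal H$-valued martingale with second moment $\lesssim n16^{-k}$, paired with the bounded vector $e(\gamma')-e(0)$. The second term contributes

$$\sum_{j\le r}\langle\chi_j,\phi(f_*,\gamma')-\phi(f_*,0)\rangle\sum_{i<n}\{\chi_j(Y_{i+1})-\langle\chi_j,\bar p_i\rangle\}.$$

By the Cauchy–Schwarz inequality, its supremum has second moment $\lesssim n\rho^2$. This proves the bound on $w_k$.

Let $\hat k$ minimize the observable quantity $w_k+2^{-k}$, and put $T=S_{\hat k}(0)$. For every $k$, the error in (21), multiplied by $\sqrt n$, is at most

$$w_{\hat k}+|\xi_{\hat k}|\le(w_k+2^{-k})\Bigl(1+\sum_l2^l|\xi_l|\Bigr).$$

Under $\pi_k$ the two factors have $L^2$ norms $\lesssim2^{-k}$ and $\lesssim1$. So (21), with $k=k(\theta)$, holds on average over the prior.

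The norm of $T$ in $L^2(\lambda^n)$ is bounded independently of the prior. The left side of (21) is convex and norm continuous in $T$, and hence weakly lower semicontinuous. The minimax theorem on a ball of $L^2(\lambda^n)$ proves the claim.

*Step 4: choice of the centre.* Set aside $n_0=\lfloor\sqrt n\rfloor$ observations, and put

$$d^2(P,Q)=\sum_j2^{-j}(P\chi_j-Q\chi_j)^2.$$

In each $\Theta_b$ fix a dense sequence, and call a member of it compatible if $d(P_\theta,P_{n_0})<n_0^{-1/3}$. Let $b$ be the least index that has a compatible point. Let $\theta_*$ be the first compatible point of $\Theta_b$ whose norm is within $1/n$ of the infimum over these points. Apply Step 3 to the remaining observations, with

$$\Theta_*=\{\theta\in\Theta_b:d(P_\theta,P_{\theta_*})\le2n_0^{-1/3},\ \|\gamma\|\le\eta\},$$

and call the result $T_n$. If there is no compatible point or no admissible $k$, put $T_n=0$. There are only countably many choices of $(b,\theta_*)$, so $T_n$ is measurable.

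Let $P$ be the true distribution, and $b_0$ the least index for which $P$ is represented in $\Theta_{b_0}$. Its representatives there share their first coordinate, so they form a closed convex set. Let $\theta^\dagger=(f^\dagger,g^\dagger)$ be the one of least norm. By (4) and stability, $\Psi$ and $\ell^*$ take the same values at $\theta^\dagger$ as at the true parameter.

The event $d(P_{n_0},P)<n_0^{-1/3}$ has probability tending to one. Consider any sequence of first samples in these events.

Each $\Theta_b$ is weakly compact. The map $\theta\mapsto P_\theta$ is continuous from the weak topology to $d$, because weak convergence of $f$ and $g$ implies that of $f\otimes g$. Hence $b=b_0$ eventually, and every weak cluster point of $\theta_*$ represents $P$. Compatible points come arbitrarily close to $\theta^\dagger$, so $\limsup\|\theta_*\|\le\|\theta^\dagger\|$. It follows that $\theta_*\to\theta^\dagger$ weakly and then in norm. Thus $\theta^\dagger\in\Theta_*$ eventually. By the joint continuity of $\Phi$, also $f^\dagger\in\mathcal B_k$ eventually, for each fixed $k$.

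It remains to show that $\rho\to0$. We have $\Phi(f_*)\to\Phi^\dagger$ in norm, where $\Phi^\dagger$ is $\Phi(f^\dagger)$ computed with centre $\theta^\dagger$. It therefore suffices to show that the supremum in (20) tends to zero.

Any sequence of points from the sets $\Theta_*$ has a subsequence converging weakly to a representative $(f^\dagger,g')$ of $P$. Along it, $\gamma$ converges weakly to $\gamma'=(g')^\circ-(g^\dagger)^\circ$, and $e(\gamma)$ converges weakly to $e(\gamma')$. As an operator on $\mathcal H$, $\Phi^\dagger$ is Hilbert–Schmidt and hence compact. By (17), $\phi(f_*,\gamma)$ therefore converges in norm to $(\mathrm{Id}+N_{\gamma'}^{\mathrm T})^{-1}\ell$, where $N$ and $\ell=\ell^*(\theta^\dagger,\Psi)$ are computed at $\theta^\dagger$.

The function $\ell$ is also the efficient influence function at $(f^\dagger,g')$. Subtracting the gradient equations at the two points gives $\langle\ell,K(h,\gamma')\rangle=0$ for all $h\in L^2_0(\mu)$. So $N_{\gamma'}^{\mathrm T}\ell=0$, and the limit is $\ell$. Since $\phi(f_*,0)\to\ell$ as well, $\rho\to0$.

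Every fixed $k$ is thus eventually admissible, and the left side of (21) at $\theta^\dagger$ tends to zero. Finally, $\ell^*(\theta_*,\Psi)\to\ell$ and $n_0/n\to0$, which gives (3). □

**Corollary 3.** *In an ignorable model, suppose that $A$ or $B$ is bounded below. Then every $\int\psi\,\mathrm dF$, $\psi\in L^2(\mu)$, with a finite information bound at one point of $\Theta$ has an estimator that is efficient at all points of $\Theta$.*

*Proof.* The parameter is stable by Lemma 1. If $A$ is bounded below, then $A^{\mathrm T}$ is onto, so $F$ is well posed and Theorem 3(a) applies. If $B$ is bounded below, apply Theorem 3(b) with $F$ and $G$ exchanged. □

**Example** (*Observed censoring variables and complete observations*)

Suppose that there is no selection and that $C$ is part of the observation. Then the model is ignorable and $B$ is an isometry, so Corollary 3 applies however ill posed $F$ may be. This covers current status and interval-censored data in any dimension when the inspection times are recorded. It also covers every nonparametric mixture model with an observed covariate that is independent of the mixing variable.

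Suppose instead that the model is ignorable and that $X$ is a function of $Y$ on some set of outcomes. Assume that, under $(\mu,\nu)$, this set has conditional probability at least $\delta>0$ given $X$. On this set $Ah=h(X)$, so $\|Ah\|^2\ge\delta\|h\|^2$. Corollary 3 again applies, even if $G$ is not identifiable. In the dyadic censoring model the corresponding probability is $|I|$, which is positive but not bounded below. Theorem 2 therefore shows that the lower bound $\delta$ cannot be replaced by positivity together with finite information.
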